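\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fK}{\mathfrak{K}}

\begin{document}

\title{Quartic Tensor Models at Small Coupling:\\
A Short Proof of Universality and Borel Summability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delepouve, Gurau and Rivasseau proved that, at small coupling, the cumulants of a random tensor of rank $D\ge3$ with arbitrary connected quartic interactions are Borel summable uniformly in the size $N$, and scale with $N$ as Gurau's universality theorem requires. We give a short proof of this result, in the same domain of the coupling. The scaling follows from one inequality for trees of operators, proved by removing leaves. This inequality replaces the iterated Cauchy--Schwarz estimates and the counting of faces, and no Weingarten functions are needed. It also gives a smaller remainder in the $1/N$ expansion.
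\end{abstract}

\section{Introduction}

Random tensors \cite{book} extend random matrices to rank $D\ge 3$, and their large $N$ behavior is more rigid. By a theorem of Gurau \cite{universality}, an invariant random tensor is asymptotically Gaussian as soon as its cumulants obey certain bounds in $N$. For an interacting model the perturbation series diverges, so checking these bounds is a constructive problem.

Gurau solved this problem for melonic quartic interactions \cite{beyond}, using the loop vertex expansion \cite{LVE1,LVE2}. Delepouve, Gurau and Rivasseau then solved it for all connected quartic interactions \cite{DGR}. They decompose the cumulants with Weingarten functions and expand each tree to a high order in loop edges. They bound the explicit terms by an induction on faces, cycles and connected components, and the remainder by iterated Cauchy--Schwarz inequalities, a method going back to \cite{MNRS}. The later accounts \cite{review,thesis} also rely on these inequalities. The matrix case is treated in \cite{GK}.

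The loop edges are needed in \cite{DGR} because the Cauchy--Schwarz estimate does not give the right power of $N$ for a tree. We obtain that power directly. The coefficient of an invariant is the trace of the tree against a test operator, which is a tensor product with one factor for each connected component of the invariant. We absorb the leaves of the tree into the test operator one at a time. Whenever two of its factors merge, a power of $N$ is saved (Lemmas \ref{lem:leaf} and \ref{lem:tree}). Loop edges are then needed only for Taylor remainders. They are averages of unitary insertions, so the same inequality covers them.

The expansion itself, its Taylor refinement and the enumeration of trees come from \cite{LVE1,beyond,DGR}; we rederive them. Bounding an index contraction by writing it as a composition of operators is also a known idea. It is used by Mingo and Speicher \cite{MS} for graphs of matrices, and Collins and Yuan \cite{CY} bound multi-leg traces by a factor $N$ for each edge that must be cut to remove all directed cycles. Our contribution is the induction on tensor factors, which finds the required exponent for every tree and every invariant.

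Section \ref{sec:results} defines the model, recalls the general results that we quote, and states the theorems. They are proved in Sections \ref{sec:LVE}--\ref{sec:Borel}.

\section{The model and the main results}\label{sec:results}

\subsection{Generalities}

Let $D\ge2$, let $\cD=\{1,\dots,D\}$ be the set of colors, and let $\cH=(\mathbb C^N)^{\otimes D}$. A tensor is a vector $T\in\cH$, with components $T_n$, $n=(n^1,\dots,n^D)$. For operators, $\|\cdot\|$ is the operator norm.

We call the $v$ factors of $\cH^{\otimes v}$ \emph{sites}. An operator on $\cH^{\otimes v}$ has an input and an output at each site, each made of $D$ \emph{legs}, one per color. We write $\tr_i$ for the partial trace over site $i$. For $\cC\subset\cD$, the unitary $S^{\cC}_{ij}$ exchanges the legs with colors in $\cC$ between the sites $i$ and $j$.

\begin{definition}
An operator $B$ on $\cH^{\otimes v}$ \emph{has $m$ blocks} if
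\[
B=B_1\otimes\dots\otimes B_m,\qquad B_a:\cH^{\otimes I_a}\to\cH^{\otimes O_a},\qquad |I_a|=|O_a|\ge1,
\]
where $(I_a)$ and $(O_a)$ are two partitions of the set of sites.
\end{definition}

The two partitions may differ, and the blocks need not be minimal. We have $\|B\|=\prod_a\|B_a\|$. Having $m$ blocks is preserved by taking the adjoint, and by multiplying on either side by an operator acting on one site.

\subsection{Trace invariants and tensor models}

The connected quartic invariants are
\[
V_\cC(T)=\langle T\otimes T,\,S^\cC_{12}\,T\otimes T\rangle,\qquad \emptyset\ne\cC\subsetneq\cD .
\]
Fix a list $\cQ$ of $\cN\ge1$ such sets, possibly with repetitions. For $\lambda\ge0$ the model is the probability measure
\[
d\mu(T)\ \propto\ \exp\Big[-N^{D-1}\Big(\langle T,T\rangle+\lambda\sum_{\cC\in\cQ}V_\cC(T)\Big)\Big]\,dT\,d\bar T .
\]
Since $V_\cC=V_{\cD\setminus\cC}$, we assume without loss of generality that $|\cC|\le D/2$ for all $\cC\in\cQ$. Let $\cN_1$ be the number of singletons in $\cQ$. The cumulants $\kappa$ are the derivatives at $J=0$ of $\ln Z(J)$, where $Z(J)=\int d\mu\,e^{\langle J,T\rangle+\langle T,J\rangle}$. By phase invariance they vanish unless they contain equally many entries of $T$ and $\bar T$.

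A $D$-tuple $\rho=(\rho_1,\dots,\rho_D)$ of permutations of $\{1,\dots,k\}$ defines a unitary operator on $\cH^{\otimes k}$,
\[
(P_\rho)_{n_1\dots n_k,\,\bar n_1\dots\bar n_k}=\prod_{d=1}^k\prod_{c=1}^D\delta_{n^c_d\,\bar n^c_{\rho_c(d)}} .
\]
Let $\fC(\rho)$ be the number of connected components of the bipartite graph which joins the output $d$ to the inputs $\rho_1(d),\dots,\rho_D(d)$. Then $P_\rho$ has $\fC(\rho)$ blocks. The connected trace invariants are the polynomials $\langle T^{\otimes k},P_\rho T^{\otimes k}\rangle$ with $\fC(\rho)=1$. We set
\[
\omega(\rho)=D-2(D-1)k-\fC(\rho),
\]
and denote by $\mathrm{id}$ the unique $\rho$ with $k=1$.

\subsection{Gaussian measure and universality}

\begin{definition}
A measure is \emph{trace invariant} if there are numbers $\fK(\rho)$ such that its nonzero cumulants are
\begin{equation}\label{eq:inv}
\kappa(T_{n_1},\bar T_{\bar n_1},\dots,T_{n_k},\bar T_{\bar n_k})
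=\sum_{\pi,\bar\pi}\sum_\rho\fK(\rho)\,(P_\rho)_{n_{\pi(1)}\dots n_{\pi(k)},\,\bar n_{\bar\pi(1)}\dots\bar n_{\bar\pi(k)}},
\end{equation}
where $\pi$ and $\bar\pi$ run over permutations. It is \emph{properly uniformly bounded} if, in addition, $N^{-\omega(\rho)}\fK(\rho)$ is bounded in $N$ for each $\rho$, and $N^{D-1}\fK(\mathrm{id})$ has a finite limit $G$ as $N\to\infty$.
\end{definition}

\noindent{\bf Theorem} (Universality, \cite[Theorem 2]{universality}). \emph{Let $D\ge3$. A trace invariant, properly uniformly bounded measure converges in distribution to the Gaussian tensor of covariance $G$. That is, the expectation of each connected trace invariant has the same leading term at large $N$ as under the normalized weight $e^{-N^{D-1}\langle T,T\rangle/G}$.}

\medskip
As in \cite{DGR}, this theorem serves only to draw the final conclusion. The task is to verify its hypotheses.

\subsection{The BKAR formula}

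Let $\Sigma$ be a centered Gaussian vector in a finite-dimensional real space. Let $F_1,\dots,F_v$ be smooth complex functions which, with all their derivatives, have polynomial growth. The connected form of the Brydges--Kennedy--Abdesselam--Rivasseau formula \cite{BK,AR} gives the joint cumulant of the variables $F_i(\Sigma)$:
\begin{equation}\label{eq:BKAR}
\langle F_1;\dots;F_v\rangle=\sum_{\cT}\int_{[0,1]^{v-1}}du\;\E\prod_{i=1}^vF_i^{(d_i)}(\Sigma_i)\big[(H_e)_{e\ni i}\big].
\end{equation}
Here $\cT$ runs over the trees on $\{1,\dots,v\}$, $d_i$ is the degree of $i$, and $F^{(d)}$ is the $d$-th differential. Each edge $e$ carries a parameter $u_e$. The replicas $\Sigma_i$ are centered and jointly Gaussian, with $\E\,\Sigma_i\otimes\Sigma_j=w_{ij}\,\E\,\Sigma\otimes\Sigma$, where $w_{ii}=1$ and $w_{ij}$ is the least $u_e$ on the path from $i$ to $j$. The $H_e$ are copies of $\Sigma$, independent of each other and of the replicas. Averaging over $H_e$ contracts the two derivatives at the ends of $e$ with the covariance.

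\subsection{Summary of the results}

For $\lambda=|\lambda|e^{\imath\phi}$ with $|\phi|<\pi$, put
\[
\gamma=\cos\frac\phi2,\qquad x=\frac{8\cN|\lambda|}{\gamma^2}.
\]
The \emph{cardioid} is the domain $0<x<1$. Below, $M$ denotes a constant which may change from line to line, and $K,K_q$ denote finite nondecreasing functions on $[0,1)$. They depend only on $D$, $\cN$ and $k$ (and on $q$ for $K_q$). All the bounds hold for every $N\ge1$.

\medskip\noindent{\bf Absolute convergence and bounds.}

\begin{theorem}\label{th:main}
Let $D\ge2$. For $0\le\lambda<1/(8\cN)$ the measure $\mu$ is trace invariant, with coefficients $\fK(\rho)$ which extend analytically to the cardioid and satisfy there
\begin{equation}\label{eq:main}
|\fK(\rho)|\le N^{D-2(D-1)k-\fC(\rho)}\,K(x).
\end{equation}
If $D\ge3$, then moreover
\begin{equation}\label{eq:limit}
\lim_{N\to\infty}N^{D-1}\fK(\mathrm{id})=\frac{2}{1+\sqrt{1+8\cN_1\lambda}} .
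\end{equation}
Hence, for $D\ge3$ and $0\le\lambda<1/(8\cN)$, the measure $\mu$ is properly uniformly bounded and converges in distribution to the Gaussian tensor of covariance \eqref{eq:limit}.
\end{theorem}

\noindent{\bf Uniform Borel summability.}

\begin{theorem}\label{th:Borel}
Let $D\ge2$ and $0<r_0<1/(8\cN)$. There are numbers $a_n(\rho,N)$, and constants $A,a$ independent of $N$, such that for all $r\ge0$ and all $\lambda$ in the disk $\operatorname{Re}(1/\lambda)>1/r_0$,
\[
\Big|\fK(\rho)-\sum_{n<r}a_n\lambda^n\Big|\le N^{\omega(\rho)}A\,a^r\,r!\,|\lambda|^r .
\]
Thus $N^{-\omega(\rho)}\fK(\rho)$ is Borel summable in $\lambda$, uniformly in $N$.
\end{theorem}

The last sentence is the Nevanlinna--Sokal theorem \cite{Sokal}: a function which is analytic in such a disk and has such remainders is the Borel sum of its series.

\medskip\noindent{\bf The $1/N$ expansion.} In Section \ref{sec:mixed} we define explicit numbers $f_{v,l}$, which are finite sums over trees with $v$ vertices and $l$ additional loop edges.

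\begin{theorem}\label{th:1/N}
Let $D\ge2$. For each $q\ge0$ and each $\lambda$ in the cardioid, the series below converge absolutely and
\[
\Big|\fK(\rho)-\sum_{l<q}\sum_{v\ge k}f_{v,l}\,\lambda^{v-1+l}\Big|\le N^{\omega(\rho)-q(D/2-1)}\,x^{k+q-1}K_q(x).
\]
In particular, for $D\ge3$ the remainder is suppressed in $1/N$.
\end{theorem}

These statements contain Theorems 3 and 4 and Corollary 2 of \cite{DGR}. The power of $N$ in Theorem \ref{th:1/N} is lower than in that corollary by $(D-1)k+\fC(\rho)$.

\section{Loop vertex expansion}\label{sec:LVE}

The case $\lambda=0$ is Gaussian. In this section $0<\lambda<1/(8\cN)$.

\subsection{Intermediate field representation}

For $\cC\in\cQ$, let $\sigma^\cC$ be independent centered Hermitian Gaussian matrices on $(\mathbb C^N)^{\otimes\cC}$, with $\E\,\sigma^\cC_{ab}\sigma^\cC_{a'b'}=\delta_{ab'}\delta_{ba'}$. The random operator $\Sigma=\sum_{\cC}\sigma^\cC\otimes\one$ on $\cH$ satisfies
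\begin{equation}\label{eq:cov}
\E\,\Sigma\otimes\Sigma=\sum_{\cC\in\cQ}S^\cC_{12}.
\end{equation}
Therefore $\langle T,\Sigma T\rangle$ is a real Gaussian variable of variance $\sum_\cC V_\cC(T)$. Put
\[
z=\imath\sqrt{2\lambda/N^{D-1}},\qquad R=(\one+z\Sigma)^{-1},\qquad F=-\tr\ln(\one+z\Sigma).
\]
The interaction factor in $\mu$ equals $\E\,e^{-zN^{D-1}\langle T,\Sigma T\rangle}$. This integrand has modulus one, so we may integrate over $T$ first. We find
\begin{equation}\label{eq:Z}
Z(J)=\frac{\E\,e^{F+N^{1-D}\langle J,RJ\rangle}}{\E\,e^F},
\end{equation}
where $\E\,e^F>0$ because it is a positive multiple of the partition function.

\subsection{Cumulants}

Let $\cK(s)$ be the operator on $\cH^{\otimes k}$ whose entries are the joint cumulants of $R_{n_1\bar n_1},\dots,R_{n_k\bar n_k}$ for the complex weight $e^{sF}/\E\,e^{sF}$. Since $R$ is bounded and $F$ grows logarithmically, the unnormalized moments are entire in $s$. So $\cK(s)$ is meromorphic in $\mathbb C$, and regular at $s=0$ and $s=1$. By \eqref{eq:Z}, the part of degree $2k$ of $\ln Z(J)$ is
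\begin{equation}\label{eq:lnZ}
\frac{1}{k!\,N^{(D-1)k}}\,\langle J^{\otimes k},\cK(1)J^{\otimes k}\rangle .
\end{equation}

Conjugation by a unitary $U=U_1\otimes\dots\otimes U_D$ preserves $F$ and the law of $\Sigma$. Hence $\cK(1)$ commutes with $U^{\otimes k}$. By Schur--Weyl duality in each color, it is a linear combination of the $P_\rho$. We read off the coefficients by the usual device of giving different indices to different sites.

\begin{lemma}\label{lem:test}
There are operators $B_\rho$ such that $X=\sum_\rho\tr(B_\rho X)P_\rho$ for every $X$ in the span of the $P_\rho$. The operator $B_\rho$ has $m_\rho$ blocks, with $N^{-m_\rho}\|B_\rho\|\le MN^{-Dk-\fC(\rho)}$.
\end{lemma}

\begin{proof}
Let $N\ge k$. Take mutually orthogonal projections $p_1,\dots,p_k$ of $\mathbb C^N$, each of rank $h=\lfloor N/k\rfloor\ge N/(2k)$, and set $\Pi=p_1^{\otimes D}\otimes\dots\otimes p_k^{\otimes D}$. Then $\tr(\Pi P_\tau P_\rho^*)$ equals $h^{Dk}$ if $\tau=\rho$. Otherwise it vanishes, since two different $p_d$ get multiplied together. So $B_\rho=h^{-Dk}P_\rho^*\Pi$ works, with $m_\rho=\fC(\rho)$.

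For $N<k$, choose a basis among the $P_\rho$ and a dual family $B_\rho$, set the remaining $B_\rho$ to zero, and take $m_\rho=1$. These finitely many values of $N$ affect only $M$.
\end{proof}

Differentiating \eqref{eq:lnZ} now gives the trace invariance \eqref{eq:inv}, with
\begin{equation}\label{eq:K}
\fK(\rho)=\frac{\tr\big(B_\rho\,\cK(1)\big)}{k!\,N^{(D-1)k}} .
\end{equation}
From now on $\rho$ is fixed and $\omega=\omega(\rho)$.

\subsection{Forest formula}

The derivative of order $v-k$ of $\cK(s)$ at $s=0$ has the entries $\langle R_{n_1\bar n_1};\dots;R_{n_k\bar n_k};F;\dots;F\rangle$, with $v-k$ copies of $F$. We apply \eqref{eq:BKAR}, using
\[
R^{(1)}[H]=-zRHR,\qquad F^{(1)}[H]=-z\tr(RH).
\]
The result is a sum over \emph{ordered trees}: the edges $e_1,\dots,e_{d_i}$ at the vertex $i$ are ordered linearly if $i\le k$, and cyclically if $i>k$. In the second case we choose any starting point. With $R_i=(\one+z\Sigma_i)^{-1}$, the vertex $i$ carries the operator
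\[
X_i=R_iH_{e_1}R_i\cdots H_{e_{d_i}}R_i\quad(i\le k),\qquad
X_i=R_iH_{e_1}\cdots R_iH_{e_{d_i}}\quad(i>k),
\]
which is traced if $i>k$. Each edge contributes $z^2=-2\lambda/N^{D-1}$. Hence \eqref{eq:K}, with $\cK(s)$ in place of $\cK(1)$, has the Taylor series $\sum_{v\ge k}s^{v-k}\lambda^{v-1}f_v(\lambda)$, where
\begin{equation}\label{eq:fv}
f_v(\lambda)=\frac{(-2)^{v-1}}{k!\,(v-k)!\,N^{(D-1)(v+k-1)}}\sum_{\cT\text{ ordered}}\int du\;\E\,\tr\big[(B_\rho\otimes\one)(X_1\otimes\dots\otimes X_v)\big].
\end{equation}
Lemma \ref{lem:bound} below, which uses only the formula \eqref{eq:fv}, shows that this series in $s$ has radius of convergence at least $1/x>1$. By the identity theorem it represents our meromorphic function at $s=1$, so
\begin{equation}\label{eq:LVE}
\fK(\rho)=\sum_{v\ge k}\lambda^{v-1}f_v(\lambda).
\end{equation}

An ordered tree contains $p=2(v-1)+k$ resolvents. For $v\ge2$, Cayley's formula gives $(v-2)!/\prod_i(d_i-1)!$ trees with degrees $d_i$, and each has $d_1\cdots d_k\prod_i(d_i-1)!$ orderings. The number of ordered trees is therefore
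\begin{equation}\label{eq:count}
(v-2)!\;[y^{v-2}]\,(1-y)^{-2k-(v-k)}=\frac{(p-1)!}{(v+k-1)!}.
\end{equation}
The right hand side is also correct for $v=k=1$.

\section{The mixed expansion}\label{sec:mixed}

Now let $\lambda$ be any point of the cardioid. The resolvent obeys
\begin{equation}\label{eq:R}
\|R\|\le1/\gamma,\qquad \E\,\|R\|^k\le M .
\end{equation}
The first bound holds because $|1+\imath e^{\imath\phi/2}y|=|e^{-\imath\phi/2}+\imath y|\ge\gamma$ for real $y$. For the second, $R=\one-z\Sigma R$ and $x<1$ give
\[
\|R\|\le1+|z|\,\|\Sigma\|/\gamma\le1+N^{-(D-1)/2}\sum_\cC\|\sigma^\cC\|,
\]
and the standard estimate on the norm of a Gaussian matrix \cite[Section 4.4]{Ver} gives $\E\|\sigma^\cC\|^k\le MN^{k|\cC|/2}$, with $|\cC|\le D-1$. The second bound serves only to avoid a factor $\gamma^{-k}$ in the theorems.

By the first bound, \eqref{eq:fv} defines an analytic function on the cardioid. We expand $f_v(t\lambda)$ in $t\in[0,1]$. Fix $\cT$ and $u$, and let $Y=(\Sigma_1,\dots,\Sigma_v)$. Let $\Phi(Y)$ be the trace in \eqref{eq:fv}, averaged over the $H_e$ only. It is smooth, with bounded derivatives. Changing $\lambda$ to $t\lambda$ changes $Y$ to $\sqrt t\,Y$, and the heat equation gives
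\begin{equation}\label{eq:heat}
\partial_t^q\,\E\,\Phi(\sqrt t\,Y)=2^{-q}\,\E\,\Phi^{(2q)}(\sqrt t\,Y)\big[Y^1,Y^1,\dots,Y^q,Y^q\big],
\end{equation}
where the $Y^l$ are further independent copies of $Y$. A derivative in the direction $Y^l$ replaces one resolvent $R_i$ by $-zR_iY^l_iR_i$. So the right hand side is a sum of $(p+2q-1)!/(p-1)!$ terms. Each term has $p+2q$ resolvents at coupling $t\lambda$, and the prefactor $(-\lambda/N^{D-1})^q$.

In each term $Y^l$ occurs twice, say as $Y^l_i$ and $Y^l_j$, possibly with $i=j$. This pair is a \emph{loop edge}. By \eqref{eq:cov} and Schur orthogonality,
\begin{equation}\label{eq:loop}
\E\,Y^l_i\otimes Y^l_j=w_{ij}\sum_{\cC\in\cQ}S^\cC_{12}=w_{ij}\sum_{\cC\in\cQ}N^{|\cC|}\int U\otimes U^*\,dU .
\end{equation}
Here $U$ is a Haar unitary on $(\mathbb C^N)^{\otimes\cC}$, extended by the identity on the other colors. A loop edge therefore amounts to inserting two unitaries, with total weight at most $\cN N^{D/2}$.

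At $t=0$ all the resolvents equal $\one$. Consequently
\[
\frac1{q!}\,\partial_t^qf_v(t\lambda)\Big|_{t=0}=f_{v,q}\,\lambda^q,
\]
where $f_{v,q}$ does not depend on $\lambda$. It is a finite sum of Wick contractions, indexed by ordered trees with $q$ loop edges and weighted by $\int du\prod_{\rm loops}w_{ij}$.

\section{Absolute convergence}\label{sec:conv}

\subsection{The bound on a tree}

We use two elementary facts. First, joining $\ell$ output legs of an operator to $\ell$ of its own input legs multiplies its norm by at most $N^\ell$, since the result is a sum of $N^\ell$ compressions. Second, feeding some output legs of an operator $A$ into input legs of another operator $A'$ gives an operator of norm at most $\|A\|\|A'\|$, since the result is the composition of $A\otimes\one$ and $\one\otimes A'$.

\begin{lemma}\label{lem:leaf}
Let $B$ have $m$ blocks, let $i\ne j$, and let $\emptyset\ne\cC\subsetneq\cD$. For some $r\in\{0,1,2\}$, the operator $B'=\tr_i(S^\cC_{ij}B)$ has $m-r$ blocks and satisfies $\|B'\|\le N^{D-r}\|B\|$.
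\end{lemma}

\begin{proof}
To form $B'$, one feeds the input $i$ of $B$ with the legs of colors $\cD\setminus\cC$ of its output $i$ and the legs of colors $\cC$ of its output $j$. The remaining legs of these two outputs form the new output $j$.

Let $a,a',b$ label the blocks carrying the output $i$, the output $j$ and the input $i$, and let $r+1=|\{a,a',b\}|$. These $r+1$ blocks merge into one block of $B'$, which loses one input and one output. The other blocks are unchanged.

Let $\ell$ be the number of legs by which $B_b$ feeds itself. If $r=0$, then $\ell=D$. If $r=1$, one of $a,a'$ differs from $b$; as $\cC$ and $\cD\setminus\cC$ are both nonempty, $\ell\le D-1$. If $r=2$, then $\ell=0$. In all cases $\ell\le D-r$. Closing these legs costs at most $N^\ell$. All the other connections lead from another block into $B_b$, and cost nothing.
\end{proof}

\begin{lemma}\label{lem:tree}
Let the edges of a tree on $\{1,\dots,v\}$ carry independent copies $H_e$ of $\Sigma$. For each vertex $i$ let
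\[
X_i=A_{i,0}H_{e_1}A_{i,1}\cdots H_{e_{d_i}}A_{i,d_i},
\]
where $e_1,\dots,e_{d_i}$ are the edges at $i$ in any order, and the $A_{i,n}$ are deterministic operators on $\cH$. If $B$ is deterministic and has $m$ blocks, then
\[
\big|\E\,\tr[B\,(X_1\otimes\dots\otimes X_v)]\big|\le\cN^{v-1}N^{Dv-m+1}\,\|B\|\prod_{i,n}\|A_{i,n}\| .
\]
\end{lemma}

\begin{proof}
By homogeneity assume that all $\|A_{i,n}\|\le1$. We use induction on $v$. For $v=1$ we have $m=1$, and the bound is clear.

Let $v\ge2$. We claim that there is a leaf $i$ whose edge $e=\{i,j\}$ is first or last in $X_j$. Start at any vertex and leave by its first edge. At each later vertex which is not a leaf, leave by its first or last edge, choosing one by which you did not arrive. This walk never turns back, so it ends at a leaf with the required property.

Complex conjugation of the trace replaces $B$ by $B^*$ and reverses all the products. We may thus assume that $e$ is last in $X_j$. Write $X_i=AH_eA'$ and $X_j=X_j'H_eA''$. Let $X'$ be the tensor product of $X'_j$ and of the $X_l$ with $l\ne i,j$. With subscripts indicating sites, put $\widetilde B=A'_iA''_j\,B\,A_i$. This operator has $m$ blocks and norm at most $\|B\|$. The variable $H_e$ does not occur in $X'$, so cyclicity of the trace and \eqref{eq:cov} give
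\[
\E\,\tr[B\,(X_1\otimes\dots\otimes X_v)]=\sum_{\cC\in\cQ}\E\,\tr\big[\tr_i(S^\cC_{ij}\widetilde B)\,X'\big].
\]
Each of the $\cN$ terms has the same form as the left hand side, for the tree without $i$. By Lemma \ref{lem:leaf} and the induction hypothesis, each is at most
\[
\cN^{v-2}\,N^{D(v-1)-(m-r)+1}\,N^{D-r}\|B\|=\cN^{v-2}N^{Dv-m+1}\|B\| .\qedhere
\]
\end{proof}

\subsection{Bounds on the explicit terms and on the rest term}

\begin{lemma}\label{lem:bound}
For $\lambda$ in the cardioid, $v\ge k$, $q\ge0$ and $0\le t\le1$,
\[
\frac{|\lambda|^{v-1}}{q!}\,\big|\partial_t^qf_v(t\lambda)\big|\ \le\ E_{v,q}:=M\,N^{\omega-q(D/2-1)}\,\frac{(2v+2q+k)^{2q+k}}{q!}\,x^{v-1+q}.
\]
\end{lemma}

\begin{proof}
Take one term of \eqref{eq:heat}, and replace its loop edges by unitaries using \eqref{eq:loop}. For fixed replicas and unitaries, its trace has the form of Lemma \ref{lem:tree}, with $A_{i,n}$ products of resolvents and unitaries. The operator $B_\rho\otimes\one$ has $m_\rho+v-k$ blocks, since each site $i>k$ is a block. By Lemmas \ref{lem:tree} and \ref{lem:test}, the average of the trace over the $H_e$ is at most
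\[
M\,\cN^{v-1}N^{(D-1)(v-k)+1-\fC(\rho)}=M\,\cN^{v-1}N^{\omega}\,N^{(D-1)(v+k-1)}
\]
times the product of the norms of the $p+2q$ resolvents. The last power of $N$ cancels the one in \eqref{eq:fv}. Bound all but $k$ of the resolvents by $1/\gamma$. By \eqref{eq:R} and H\"older's inequality, the product of the remaining $k$ norms has expectation at most $M$.

Each loop edge contributes at most $|\lambda|N^{1-D}\cdot\cN N^{D/2}$. Multiplying by the number of terms in \eqref{eq:heat} and by the number \eqref{eq:count} of trees, we bound the left hand side of the lemma by
\[
M\,N^{\omega-q(D/2-1)}\,\frac{(2v+2q+k-3)!}{q!\,(v-k)!\,(v+k-1)!}\,\Big(\frac x4\Big)^{v-1+q}.
\]
It remains to use $\binom{2v-1}{v-k}\le4^{v}$ and $(2v+2q+k-3)!\le(2v-1)!\,(2v+2q+k)^{2q+k}$.
\end{proof}

Lemma \ref{lem:bound} at $t=0$, and Taylor's formula with integral remainder, give
\begin{equation}\label{eq:Taylor}
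\big|f_{v,q}\,\lambda^{v-1+q}\big|\le E_{v,q},\qquad
\Big|\lambda^{v-1}f_v(\lambda)-\sum_{l<q}f_{v,l}\,\lambda^{v-1+l}\Big|\le E_{v,q}.
\end{equation}
For fixed $q$, the bound $E_{v,q}$ is a polynomial in $v$ times $x^{v}$. Taking $q=0$ shows that \eqref{eq:LVE} converges locally uniformly in the cardioid. Its sum is therefore analytic there, and obeys \eqref{eq:main}. For general $q$, summing \eqref{eq:Taylor} over $v\ge k$ proves Theorem \ref{th:1/N}.

\subsection{Second cumulant}

For $k=1$ we have $B_{\rm id}=N^{-D}\one$. Set all the resolvents to $\one$, and remove the leaves one by one using $\E[\tr(H)H]=\sum_\cC N^{D-|\cC|}\one$. Every tree in \eqref{eq:fv} then contributes $(\sum_\cC N^{D-|\cC|})^{v-1}$. With $\nu=\sum_\cC N^{1-|\cC|}\le\cN$, the count \eqref{eq:count} gives
\[
N^{D-1}\sum_{v\ge1}f_{v,0}\,\lambda^{v-1}=\sum_{v\ge1}\frac{(2v-2)!}{v!\,(v-1)!}(-2\nu\lambda)^{v-1}=\frac2{1+\sqrt{1+8\nu\lambda}} .
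\]
By Theorem \ref{th:1/N} with $q=1$, this differs from $N^{D-1}\fK(\mathrm{id})$ by $O(N^{1-D/2})$. Since $\nu\to\cN_1$, the limit \eqref{eq:limit} follows for $D\ge3$. The universality theorem now applies, and Theorem \ref{th:main} is proved.

\section{Uniform Borel summability}\label{sec:Borel}

In the disk $\operatorname{Re}(1/\lambda)>1/r_0$ we have $|\lambda|<r_0\cos\phi\le r_0\gamma^2$ and $\gamma^2>1/2$. Hence $x<x_0:=8\cN r_0<1$ and $x\le16\cN|\lambda|$. In particular $\fK(\rho)$ is analytic in the disk.

Put $a_n=\sum_{v-1+l=n}f_{v,l}$. Applying \eqref{eq:Taylor} with $q=\max(0,r+1-v)$, we get
\[
\Big|\fK(\rho)-\sum_{n<r}a_n\lambda^n\Big|\le\sum_{k\le v\le r}E_{v,r+1-v}+\sum_{v>r,\ v\ge k}E_{v,0}.
\]
The second sum is at most $MN^\omega(x/x_0)^r\sum_{v\ge1}(2v+k)^kx_0^{v-1}$. The first has at most $r\le2^r$ terms. In each of them $q\le r$, and $2v+2q+k$ equals $y:=2r+k+2$. Using $y^n\le n!\,e^y$ for $n=q$ and for $n=q+k$,
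\[
E_{v,q}\le MN^\omega x^r\,e^{2y}(q+k)!\le MN^\omega x^r\,e^{2y}\,2^{r+k}\,k!\,r!\,.
\]
Both sums are thus bounded by $N^\omega Aa^rr!\,|\lambda|^r$, with $A$ and $a$ independent of $N$. This proves Theorem \ref{th:Borel}.

\medskip\noindent{\bf Remark.} For $D=2$ the limit of $N\fK(\mathrm{id})$ still exists, although \eqref{eq:limit} does not give its value. Each $Na_n$ is a Laurent polynomial in $N$, bounded by \eqref{eq:Taylor}, so it converges. By \eqref{eq:main}, the functions $N\fK(\mathrm{id})$ form a normal family on the cardioid. By Theorem \ref{th:Borel}, all their subsequential limits are Borel sums of the same series, so they coincide.

\end{document}
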